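\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\hP}{\hat{P}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Controlled RW on general graphs]{Controlled random walk with a target site on general graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random walk, stochastic control, reversible Markov chain, return time, spectral dimension}
\subjclass[2020]{Primary: 60J10; Secondary: 05C81, 93E20}

\begin{abstract}
A random walker starts at a site $o$ and wants to be at $o$ at time $n$. The walker controls the timing of the steps but not their directions, and must step at least once in every $m$ units of time. We show that for simple random walk on any infinite, connected, locally finite graph, the probability of success is at most $C\deg(o)\,n^{-c/(m\log m)}$, with universal constants. It therefore tends to 0 if $m\ll \log n/\log\log n$. This is sharp up to powers of $\log\log n$: on a certain tree of maximum degree 3, the optimal probability tends to 1 once $m\gg \log n\,(\log\log n)^5$. For every reversible chain whose return probabilities at even times $t$ are comparable to $t^{-d/2}$, with $0<d<2$, we show that the threshold is $m=(\log n)^{2/(2-d)+o(1)}$. For $d=2$, the optimal probability stays bounded away from 0 if and only if $m$ is at least a positive power of $n$.
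\end{abstract}

\maketitle

\section{Introduction.}
Let $\{Y_i, i\geq 0\}$ be an irreducible reversible Markov chain on a countable set, with $Y_0=o$. The main example is simple random walk (SRW) on a connected, locally finite graph. Fix a time horizon $n\geq 1$ and an integer $m=m_n\geq 2$. A \emph{strategy} is a choice of integer step times $0=\zeta_0<\zeta_1<\cdots$ such that $\zeta_{i+1}$ is a function of $Y_0,\dots,Y_i$ and $\zeta_{i+1}-\zeta_i\leq m$. The controlled walk is
\[
  W_t=Y_i \quad\text{for } \zeta_i\leq t<\zeta_{i+1}.
\]
Thus the walker may stand still, but at most $m-1$ times in a row. We write $\hP(W_n=o)$ for the supremum of $P(W_n=o)$ over all strategies, and we set
\[
  \tau=\min\{i\geq 1: Y_i=o\}, \qquad F(t)=P(\tau>t),
\]
where $\tau=\infty$ is allowed. The letters $c,C$ stand for positive constants whose values may vary. We write $a_n\ll b_n$ if $a_n/b_n\to 0$, and $a_n\asymp b_n$ if $c\leq a_n/b_n\leq C$.

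Alexander \cite{Al13} introduced this problem on $\ZZ$ and $\ZZ^2$. He asked how large $m_n$ must be for $\hP(W_n=o)$ to stay bounded away from 0, or to tend to 1. He proved that it tends to 1 on $\ZZ$ if $m_n\gg(\log n)^{2+\ep}$, and that it is bounded away from 0 on $\ZZ^2$ if $m_n\gg n^\ep$. From an analogy with diffusions he suggested that on $\ZZ$ one perhaps cannot go below $m_n$ of order $\log n$.

Standing still makes sense on any graph, and so do these questions. On a general graph it is not even clear that bounded $m$ is insufficient, since the graph might offer a sequence of good places in which to wait. Our first theorem shows that there is a barrier near $\log n$ which no infinite graph can avoid.

\begin{theorem}\label{univ}
There are universal constants $c,C$ such that for SRW on any infinite, connected, locally finite graph, and all $n\geq 1$, $m\geq 2$,
\begin{equation}\label{graphbound}
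  \hP(W_n=o)\leq C\deg(o)\, n^{-c/(m\log m)}.
\end{equation}
In particular $\hP(W_n=o)\to 0$ if $m_n\ll \log n/\log\log n$. More generally, suppose a reversible chain satisfies
\begin{equation}\label{tail}
  F(t)\geq B^{-1}t^{-\gamma} \quad\text{for all integers } t\geq 1,
\end{equation}
with $0<\gamma\leq 1/2$ and $B\geq 1$. Then
\begin{equation}\label{genbound}
  \hP(W_n=o)\leq 2B\, n^{-c\gamma/(m^{2\gamma}\log m)}.
\end{equation}
\end{theorem}

The powers of $m$ in these exponents are the best possible.

\begin{theorem}\label{tree}
(a) Let $0<\gamma\leq 1/2$. For each sufficiently large $m$ there is an infinite rooted tree of maximum degree 3 on which SRW satisfies \eqref{tail} for some $B$, and
\[
  \hP(W_n=o)\geq c_m\, n^{-C(\log m)^3/m^{2\gamma}} \quad\text{for all } n.
\]
Here $C$ depends only on $\gamma$, while $B$ and $c_m>0$ depend on $\gamma$ and $m$.

(b) There is a single infinite rooted tree of maximum degree 3 on which SRW has $\hP(W_n=o)\to 1$ whenever $m_n\gg \log n\,(\log\log n)^5$.
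\end{theorem}

These trees carry traps at widely separated scales. When the return probabilities are instead comparable to a power, the threshold is determined by that power, with no further information about the geometry.

\begin{theorem}\label{spectral}
Suppose a reversible chain satisfies $P(Y_{2t}=o)\asymp t^{-d/2}$ for $t\geq 1$. The following hold with constants depending on the chain.

(a) If $0<d<2$ and $\gamma=1-d/2$, then
\begin{equation}\label{dless}
  \hP(W_n=o)\leq 2n^{-c/(m^{\gamma}\log m)},
\end{equation}
and $\hP(W_n=o)\geq n^{-C/m^\gamma}$ provided $m\geq C$. Hence $\hP(W_n=o)$ tends to 0 if $m_n\ll(\log n/\log\log n)^{1/\gamma}$, and to 1 if $m_n\gg(\log n)^{1/\gamma}$.

(b) If $d=2$, then
\begin{equation}\label{dtwo}
  \hP(W_n=o)\leq 2n^{-c/\log m},
\end{equation}
and $\liminf_n\hP(W_n=o)>0$ if and only if, for some $\ep>0$, $m_n\geq n^\ep$ for all large $n$.
\end{theorem}

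Part (a) applies to $\ZZ$, where the threshold is thus $(\log n)^{2+o(1)}$, and to the Sierpinski gasket graph \cite{Jo96}. Part (b) applies to $\ZZ^2$ and to its supercritical percolation cluster \cite{BH09}. The number $d$ is the spectral dimension. Among infinite graphs $\ZZ$ has the lightest possible return time tail, up to a constant factor \cite{GN13}, so one might expect it to be the easiest to control. By Theorem \ref{tree} it is not: on a suitable tree, roughly the square root of the waiting time needed on $\ZZ$ is enough.

We do not determine the correct power of $\log\log n$ between Theorems \ref{univ} and \ref{tree}(b). In Theorem \ref{spectral}(a), the condition for convergence to 0 cannot be weakened in general; see Remark \ref{star}.

Another form of control appears in \cite{Al13} and \cite{GPZ14}. In the \emph{lazy model}, at each time the walker selects a probability in $[1/m,1]$, depending on the past, and takes the next step of $\{Y_i\}$ with that probability. This includes every walk whose holding probabilities are an arbitrary function of space and time with values in $[0,1-1/m]$.

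\begin{theorem}\label{lazy}
Under the same respective hypotheses, the upper bounds \eqref{graphbound}, \eqref{genbound}, \eqref{dless} and \eqref{dtwo} also hold in the lazy model, with smaller values of $c$.
\end{theorem}

\begin{remark}
The earlier upper bounds known to us concern martingales in Euclidean space. McNamara \cite{Mc85} treated one-dimensional diffusions with controlled variance. Polynomial decay for discrete martingales was proved by de la Rue \cite{dlR02} and by Gurel-Gurevich, Peres and Zeitouni \cite{GPZ14}, who also showed that the exponent can be arbitrarily small. Armstrong and Zeitouni \cite{AZ16} identified the exponent through a fully nonlinear parabolic equation. Those arguments use the martingale property of the position, which is unavailable on a general graph. For graphs with time-dependent conductances, Dembo, Huang and Zheng \cite{DHZ19} proved heat kernel bounds when the vertex weights increase or vary slowly in time. Without such a restriction the usual bounds can fail \cite{HK16}.
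\end{remark}

\begin{remark}
Reversibility is essential. Let $\tau$ have the same law as for SRW on $\ZZ$, and consider the chain on $\{0,1,2,\dots\}$ which jumps from $o=0$ to a copy of $\tau-1$ and then descends by 1 at each step. Its return probabilities are those of $\ZZ$. With probability bounded below for large $n$, an excursion of length between $0.6n$ and $0.7n$ begins within the first $n/4$ steps. The walker sees its length at once, and can time it to end at $n$. So $\liminf_n\hP(W_n=o)>0$ already for $m=2$.
\end{remark}

\section{Proof of Theorem \ref{univ}}
We follow a single excursion from $o$. At each time scale we measure the odds that the chain, from its current position, takes one scale too long to reach $o$. We then read the excursion in both directions. Read forward, these odds accumulate into a probability of missing the deadline. Read backward, an excursion which uses up many scales does take too long at every one of them, so if the odds are small the excursion is rare.

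A \emph{countdown from} $t$ is a sequence of integers $R_0=t,R_1,R_2,\dots$ such that $R_i$ is a function of $Y_0,\dots,Y_i$ and
\[
  1\leq R_{i-1}-R_i\leq m.
\]
Any strategy gives a countdown $R_i=n-\zeta_i$ from $n$, and $W_n=o$ implies that $Y_i=o$ and $0\leq R_i<m$ for some $i$.

Fix integers $t\geq s\geq 2m$ and a countdown from $t$. Let
\[
  L=16m,\qquad T_k=tL^{-k},\qquad \sigma_k=\min\{i: R_i\leq T_k\}, \quad k\geq 0,
\]
and let $S=\{\tau<\infty,\ R_\tau\geq s\}$. On $S$, let $N$ be the largest $k\geq 1$ with $R_\tau\leq T_k/2$, with $N=0$ if there is none. Then $N$ is bounded and $R_\tau>T_{N+1}/2$.

Write $P_x$ for the law of the chain started at $x$, and $H=\min\{i\geq 0:Y_i=o\}$. For $k\geq 1$ define
\[
  a_k(x)=P_x(H\leq 2T_k),\qquad b_k(x)=P_x(H\leq 3T_{k-1}),\qquad \xi_k(x)=\frac{b_k(x)}{a_k(x)},
\]
with $\xi_k(x)=1$ when $a_k(x)=0$. Thus $\xi_k\geq 1$ and $a_k\xi_k\leq b_k$. Finally let $X_k=Y_{\sigma_k\wedge\tau}$ and, on $S$,
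\[
  \Pi=\prod_{k=1}^N \xi_k(X_k)\geq 1.
\]

\begin{lemma}\label{forward}
$E(\Pi^{1/3};S)\leq 1-\frac13F(t)$.
\end{lemma}

\begin{proof}
Let $\mG_k$ be the $\sigma$-field of the chain up to time $\sigma_k\wedge\tau$. For $k\geq 1$ we have $\sigma_k\geq 1$, so the strong Markov property gives
\[
  a_k(X_k)=P(\tau\leq\sigma_k+2T_k\mid\mG_k),\qquad b_k(X_k)=P(\tau\leq\sigma_k+3T_{k-1}\mid\mG_k).
\]
The countdown is nonpositive $\lfloor T_k\rfloor$ steps after $\sigma_k$. Hence $\sigma_{k+2}\leq\sigma_k+T_k$, and also $\tau\leq\sigma_k+T_k$ on $S$. Since $3T_{k+1}\leq T_k$, it follows that
\begin{equation}\label{two}
  E\big(b_{k+2}(X_{k+2})\mid\mG_k\big)\leq a_k(X_k),\qquad P(S\mid\mG_k)\leq a_k(X_k).
\end{equation}
Let $\Pi_k$ be the product of $\xi_i(X_i)$ over those $1\leq i\leq k$ having the parity of $k$. By \eqref{two},
\[
  E\big(a_{k+2}(X_{k+2})\Pi_{k+2}\big)\leq E\big(b_{k+2}(X_{k+2})\Pi_k\big)\leq E\big(a_k(X_k)\Pi_k\big).
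\]
For $k=1,2$ the right side is at most $Eb_k(X_k)\leq 1$. So it is at most 1 for all $k$, and \eqref{two} yields $E(\Pi_k;S)\leq 1$. For large $k$ we have $\Pi\leq\Pi_k\Pi_{k+1}$ on $S$, and therefore
\[
  \Pi^{1/3}\leq\tfrac13(1+\Pi_k+\Pi_{k+1}).
\]
Since $P(S)\leq 1-F(t)$, the lemma follows.
\end{proof}

\begin{lemma}\label{backward}
For $j\geq 1$ and $\beta\geq 2$,
\[
  E(\Pi^{-\beta};S,\,N=j)\leq\left(\frac{11}{\beta}\right)^jF(T_{j+1}).
\]
\end{lemma}

\begin{proof}
Suppose $S$ occurs with $N=j$, and let $0\leq k\leq j$. Then $T_k\geq 2R_\tau\geq 4m$ and $T_k-m<R_{\sigma_k}\leq T_k$, so $T_k/4<R_{\sigma_k}-R_\tau\leq T_k$. Consequently
\begin{equation}\label{windows}
  \tau-\sigma_k\in I_k:=(4T_{k+1},T_k].
\end{equation}
By \eqref{two}, we also have $a_k(X_k)>0$ a.s.\ on $S$, for all $k\geq 1$.

Fix integers $h_1,\dots,h_j\geq 0$, and let $A_h$ be the event that $S$ occurs, $N=j$, and $\lfloor\beta\log\xi_k(X_k)\rfloor=h_k$ for $1\leq k\leq j$. Put
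\[
  \ep_k=e^{(h_k+1)/\beta}-1,\qquad D_k=\{x: b_k(x)-a_k(x)\leq\ep_ka_k(x)\}.
\]
By \eqref{windows}, on $A_h$ the reversed excursion $\{Y_{\tau-i},0\leq i\leq\tau\}$ has length in $I_0$, and for each $1\leq k\leq j$ it visits $D_k$ at a time in $I_k$.

Let $\rho_k$ be the first time in $I_k$ at which $\{Y_i\}$ is in $D_k$, with $\rho_k=\infty$ if there is none. Let $E_k$ be the event that $\rho_j,\dots,\rho_k$ are all less than $\tau$. The intervals $I_j,\dots,I_0$ are disjoint and occur in this order, so $E_k$ is determined by time $\rho_k$. Define
\[
  \pi_0=P(E_1,\ \tau\in I_0),\qquad \pi_k=P(E_k,\ \tau\leq\rho_k+2T_k),\quad 1\leq k\leq j.
\]
By reversibility each finite excursion has the same probability as its reversal, so $P(A_h)\leq\pi_0$.

For $1\leq k\leq j$, the event defining $\pi_{k-1}$ implies $E_k$ and $4T_k<\tau\leq 3T_{k-1}$. Since $\rho_k\leq T_k$ on $E_k$, it also implies $2T_k<\tau-\rho_k\leq 3T_{k-1}$. By the strong Markov property at $\rho_k$,
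\[
  \pi_{k-1}\leq E\big((b_k-a_k)(Y_{\rho_k});E_k\big)\leq\ep_kE\big(a_k(Y_{\rho_k});E_k\big)=\ep_k\pi_k.
\]
As $\pi_j\leq F(T_{j+1})$, we obtain $P(A_h)\leq F(T_{j+1})\prod_k\ep_k$. On $A_h$ we have $\Pi^{-\beta}\leq\prod_ke^{-h_k}$. It remains to sum over $h_1,\dots,h_j$, using
\[
  \sum_{h\geq 0}e^{-h}\big(e^{(h+1)/\beta}-1\big)\leq\frac1\beta\sum_{h\geq 0}(h+1)e^{(1-h)/2}\leq\frac{11}{\beta}. \qedhere
\]
\end{proof}

The two lemmas combine into a criterion which involves only the law of $\tau$.

\begin{proposition}\label{criterion}
Suppose $F>0$ everywhere. Let $s\geq 2m$ be an integer, let $q\geq 1$, and let $K$ be a positive function on $\{s,s+1,\dots\}$. Assume the following for every integer $t\geq s$, with $T_k=tL^{-k}$ and with $r$ ranging over the integers in $[s,t]$:
\begin{equation}\label{H0}
  E\left(\max\left\{\frac{K(t)}{K(r)}-1:\ r>\frac{T_1}{2},\ r\geq t-m\tau\right\}\right)\leq qF(t),
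\end{equation}
\begin{equation}\label{H1}
  \frac{K(t)}{K(r)}-1\leq q^{j+1}\frac{F(t)}{F(T_{j+1})}\quad\text{whenever } j\geq 1,\ \frac{T_{j+1}}{2}<r\leq\frac{T_j}{2}.
\end{equation}
Then with $p=70q$ and $K^*=\max_{s\leq r\leq 2s}K(r)$, every countdown from $n$ satisfies
\begin{equation}\label{conclusion}
  P(Y_i=o \text{ and } 0\leq R_i\leq s \text{ for some } i)\leq\left(\frac{K^*}{K(n+s)}\right)^{1/p}.
\end{equation}
\end{proposition}

\begin{proof}
Consider a countdown from $t\geq s$. On $S$ let $\kappa=K(t)/K(R_\tau)$ and $Z=\Pi^{1/3}\geq 1$. The concave function $x^{1/p}$ lies below its tangent at $Z^p$, so
\[
  \kappa^{1/p}\leq Z+\frac1pZ^{1-p}(\kappa-Z^p)\leq\Pi^{1/3}+\frac1p\Pi^{-\beta}(\kappa-1),
\]
where $\beta=(p-1)/3\geq 23q$. We take expectations on $S$. Lemma \ref{forward} bounds the first term. For the second term we use \eqref{H0} on $\{N=0\}$, where $\Pi=1$, and we use \eqref{H1} and Lemma \ref{backward} on $\{N=j\}$ for $j\geq 1$. This gives
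\begin{equation}\label{super}
  E(\kappa^{1/p};S)\leq 1-\frac{F(t)}{3}+\frac{qF(t)}{p}\sum_{j\geq 0}\left(\frac{11}{23}\right)^j\leq 1.
\end{equation}

Let $\phi(t)$ be the supremum, over countdowns from $t$, of the probability that $Y_i=o$ and $s\leq R_i\leq 2s$ for some $i$. We claim that $\phi(t)\leq(K^*/K(t))^{1/p}$ for all $t\geq s$. This is trivial for $t\leq 2s$. For $t>2s$, the strong Markov property bounds $\phi(t)$ by the supremum of $E(\phi(R_\tau);S)$. Since $R_\tau<t$, the claim follows from \eqref{super} by induction. Adding $s$ to a countdown from $n$ now gives \eqref{conclusion}.
\end{proof}

We now assume \eqref{tail} and choose $K$. Let $\alpha=2\gamma\leq 1$, $\delta=1/\log L<1$ and
\[
  M(t)=E\big((\tau\wedge t)^\alpha\big),\qquad K(t)=M(t)^{1+\delta}F(t).
\]
The function $M(t)$ is nondecreasing, $M(t)/t^\alpha$ is nonincreasing, and
\[
  M(t)\geq t^\alpha F(t),\qquad M(t)-M(r)\leq(t-r)^\alpha F(r)\quad\text{for } 0<r\leq t.
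\]
For $x=M(t)/M(r)\in[1,t/r]$ we have $x^{1+\delta}\leq 1+2x^\delta(x-1)$. Multiplying by $F(t)/F(r)\leq 1$ gives
\[
  \frac{K(t)}{K(r)}\leq 1+2\left(\frac tr\right)^\delta\frac{(t-r)^\alpha F(t)}{M(r)}.
\]
If $j\geq 0$ and $r>T_{j+1}/2$, then $(t/r)^\delta\leq 2e^{j+1}$ and $M(r)\geq M(T_{j+1})/2$, so
\begin{equation}\label{Kratio}
  \frac{K(t)}{K(r)}-1\leq 8e^{j+1}\frac{(t-r)^\alpha F(t)}{M(T_{j+1})}.
\end{equation}
Take $q=22L^\alpha\geq 8eL^\alpha$. Since $M(T_{j+1})\geq T_{j+1}^\alpha F(T_{j+1})$, \eqref{Kratio} implies \eqref{H1}. Every $r$ appearing in \eqref{H0} satisfies
\begin{equation}\label{short}
  t-r\leq(m\tau)\wedge t\leq L(\tau\wedge T_1),
\end{equation}
so \eqref{Kratio} with $j=0$ implies \eqref{H0}.

For integers $t\geq 1$ we have $K(t)\leq t^{2\alpha}$, and by \eqref{tail},
\[
  K(t)\geq t^{\alpha(1+\delta)}F(t)^{2+\delta}\geq B^{-3}t^{\gamma\delta}.
\]
Therefore, for every $s\geq 2m$, the probability in \eqref{conclusion} is at most
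\begin{equation}\label{withs}
  \big(B^3(2s)^{2\alpha}n^{-\gamma\delta}\big)^{1/p},\qquad p=1540L^\alpha.
\end{equation}
We take $s=2m$. Whenever $2s\leq L$ we have $(2s)^{2\alpha/p}\leq 2$. Also $B^{3/p}\leq B$ and $\delta/p\geq c/(m^{2\gamma}\log m)$. This proves \eqref{genbound}.

Gurel-Gurevich and Nachmias \cite[Theorem 1.1]{GN13} proved that SRW on any infinite, connected, locally finite graph satisfies $P(\tau\geq t)\geq c/(\deg(o)\sqrt t)$ for all $t\geq 1$, with $c$ universal. So \eqref{tail} holds with $\gamma=1/2$ and $B=C\deg(o)$. This gives \eqref{graphbound} and completes the proof of Theorem \ref{univ}.

\section{Proof of Theorem \ref{tree}}
We say the walker \emph{runs} if it steps at every time. If the time left is $t$, then to \emph{stall until time $t'$ is left} means to take $\lceil(t-t')/m\rceil$ steps, the last of them when the time left is exactly $t'$.

Our trees consist of a half-line with finite traps attached, as does the graph built for a different purpose in \cite[Section 4]{GN13}. The walker will stall in each trap and then run to the next smaller one. In running from trap $k+1$ to trap $k$, it does no harm to fall back into trap $k+1$. The danger begins only with trap $k+2$, and this is what doubles the exponent $\gamma$.

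In this section $c$ and $C$ depend only on $\gamma$. Let $r_1,r_2,\dots$ be integers with $r_k\leq r_{k+1}\leq 2r_k$, where $r_1$ is sufficiently large depending on $\gamma$. Define $\ell_0=1$ and
\[
  \ell_k=r_1\cdots r_k,\quad v_k=\lceil\ell_k^{1/\gamma-1}r_k^2\rceil,\quad\theta_k=\ell_kv_k,\quad J_k=1+\lceil 200\log r_k\rceil.
\]
Begin with a half-line having endpoint $o$. For each $k\geq 2$, attach a path of length $J_k\ell_k$ at the vertex at distance $\ell_{k-2}$ from $o$. For $0\leq i\leq J_k$ let $z_{k,i}$ be the vertex at distance $i\ell_k$ along this path, and write $x_k=z_{k,J_k}$ for its tip. For each $1\leq i<J_k$, join $z_{k,i}$ by an edge to the root of a binary tree with $v_k$ vertices and minimal depth. The path together with these binary trees is \emph{trap} $k$.

The resulting tree is recurrent and has maximum degree 3. Since $r_1$ is large, each binary tree lies within distance $\ell_k$ of its vertex $z_{k,i}$, and trap $k$ lies within distance $(J_k+1)\ell_k\leq\ell_{k+1}/2$ of $o$.

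We use two standard electrical facts about SRW on a recurrent tree; see \cite[Chapter 2]{LP16}. First, from any starting point, the expected number of visits to $w$ before hitting a set $\Lambda$ is at most $\deg(w)\dist(w,\Lambda)$. Second,
\begin{equation}\label{ruin}
  P_w(\text{hit $z$ before $y$})\leq\frac{\dist(w,y)}{\dist(z,y)}.
\end{equation}

\begin{lemma}\label{hold}
SRW from $x_k$ reaches $z_{k,0}$ within $\theta_k/2$ steps with probability at most $r_k^{-2}$.
\end{lemma}

\begin{proof}
Start the walk at $z_{k,i}$, where $1\leq i<J_k$, and let $U$ be the hitting time of $\{z_{k,i-1},z_{k,i+1}\}$. The effective resistance to this set is $\ell_k/2$. So each vertex $w$ of the attached binary tree, as well as $w=z_{k,i}$, is visited on average $\deg(w)\ell_k/2$ times before $U$. Hence $EU\geq\theta_k$.

By the first electrical fact, the mean of $U$ is at most $12\theta_k$ from any starting point which can be reached before $U$. Therefore $EU^2\leq 24\theta_kEU$, and the Paley--Zygmund inequality gives $P(U>\theta_k/2)\geq 1/96$.

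On the way from $x_k$ to $z_{k,0}$ the walk makes $J_k-1$ successive trials of this kind, one from its first visit to each $z_{k,i}$. The probability in question is thus at most $(95/96)^{J_k-1}\leq r_k^{-2}$.
\end{proof}

Let $t_k=2AJ_k^3\theta_k$, where $A$ is a sufficiently large integer constant. Note that $t_{k+1}\geq 2t_k$.

\begin{lemma}\label{travel}
Let $k\geq 2$. For $y=x_k$ or $y=o$, SRW from any vertex of trap $k+1$ fails to hit $y$ within $t_{k+1}/2$ steps with probability at most $CJ_k/r_k^2$. SRW from $o$ fails to hit $y=x_{k+1}$ within $t_{k+1}/2$ steps with probability at most $CJ_k/r_k$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of vertices at distance $\ell_{k+2}$ from $o$. It has three elements: one on the half-line, and one on the first segment of each of traps $k+2$ and $k+3$. The ball bounded by $\Gamma$ contains traps $2,\dots,k+1$. These have at most $CJ_{k+1}v_{k+1}$ vertices in all, each within distance $4J_{k+1}\ell_{k+1}$ of $y$. The ball has at most $C\ell_{k+2}$ other vertices. So from any point of the ball, the mean hitting time of $\Gamma\cup\{y\}$ is at most
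\[
  C(J_{k+1}^2\theta_{k+1}+\ell_{k+2}^2)\leq CJ_{k+1}^2\theta_{k+1}.
\]
Here we used $\ell_{k+2}^2\leq 4r_{k+1}^2\ell_{k+1}^2\leq 4\theta_{k+1}$, which holds because $\gamma\leq 1/2$. For large $A$, repeated use of Markov's inequality shows that this hitting time exceeds $t_{k+1}/2$ with probability at most $2^{-J_{k+1}}\leq r_k^{-2}$.

It remains to bound the probability of hitting $\Gamma$ before $y$. Each point of $\Gamma$ is at distance at least $\ell_{k+2}/2$ from $y$. In the first case the walk must pass through $z_{k+1,0}$, which is within distance $2J_k\ell_k$ of $y$. In the second case it starts within distance $2J_{k+1}\ell_{k+1}$ of $y$. Both bounds now follow from \eqref{ruin}.
\end{proof}

For $n\geq 2t_3$ define $u\geq 3$ by $2t_u\leq n<2t_{u+1}$. We have $t_{k+1}\leq CJ_k^3r_k^{1/\gamma}\theta_k$. So there is a constant $A'$, depending only on $\gamma$, such that
\begin{equation}\label{mcond}
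  m\geq A'J_u^3r_u^{1/\gamma}
\end{equation}
implies $\lceil 2t_{k+1}/m\rceil\leq\theta_k/2$ for all $k\leq u$.

Assume \eqref{mcond} and fix $3\leq j\leq u$. For $k=u,u-1,\dots,j$ in turn, the walker runs to $x_k$ and then stalls until time $t_k$ is left. Afterward it runs to $o$. If each run ends within the time allowed in Lemma \ref{travel}, the walker reaches $x_k$ with time left between $t_k$ and $2t_{k+1}$. The stall then takes at most $\theta_k/2$ steps, so by Lemma \ref{hold} it ends in trap $k$ with probability at least $1-r_k^{-2}$. Hence the walker arrives at $o$ with time left in $[0,t_j]$ with probability at least
\begin{equation}\label{product}
  \left(1-\frac{CJ_u}{r_u}\right)\prod_{k=j-1}^u\left(1-\frac{CJ_k}{r_k^2}\right).
\end{equation}
Each factor is at least $1/2$, since $r_1$ is large.

For (a), let every $r_k$ equal the largest integer $r$ for which \eqref{mcond} holds, so that $r\asymp(m/(\log m)^3)^\gamma$. Take $j=3$. Since $u\leq\log n/\log r$ and $J_k\leq C\log r$, the quantity \eqref{product} is at least $\frac12n^{-C/r^2}$, and $r^{-2}\leq C(\log m)^3/m^{2\gamma}$. From $o$ with time $t$ left, the walker succeeds with probability at least $3^{-t}$ by crossing one edge back and forth, standing still at the end if $t$ is odd. This handles both the final stretch and the case $n<2t_3$, and gives the stated lower bound.

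To verify \eqref{tail}, note that an excursion from $o$ reaches $x_k$ with probability $1/\dist(o,x_k)$. By Lemma \ref{hold},
\[
  F(\theta_k/2)\geq\frac{1}{2(J_k+1)\ell_k}.
\]
For fixed $r$, both $J_k$ and $\theta_{k+1}/\theta_k$ are bounded, and $\ell_k\leq\theta_k^\gamma$. So \eqref{tail} follows from the monotonicity of $F$.

For (b), take $\gamma=1/2$ and $r_k=\max(r_1,\lceil k^{1/2}(\log k)^{3/2}\rceil)$. Then $\sum_kJ_k/r_k^2<\infty$. From $\sqrt{u!}\leq\ell_u\leq n$ we get $u\leq C\log n/\log\log n$, so the right side of \eqref{mcond} is at most
\[
  Cu(\log u)^6\leq C\log n\,(\log\log n)^5
\]
for large $n$. Thus \eqref{mcond} holds eventually. Let $j$ be the largest index $j\leq u$ with $t_j<m_n$. Then $j\to\infty$, so \eqref{product} tends to 1. A walker who arrives at $o$ with less than $m_n$ time left can stand there until time $n$. This proves Theorem \ref{tree}.

\section{Proof of Theorem \ref{spectral}}
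We first find the tail of $\tau$. For real $t>0$ let
\[
  G(t)=\sum_{0\leq i<t}P(Y_i=o),\qquad \mu(t)=E(\tau\wedge t)=\int_0^tF(x)\,dx.
\]
By the spectral theorem $P(Y_{2i+1}=o)\leq P(Y_{2i}=o)$. So for $t\geq 1$ we have $G(t)\asymp t^\gamma$ in case (a) and $G(t)\asymp\log(2t)$ in case (b). Wald's identity, applied to the excursion lengths truncated at $t$, gives the standard renewal bound $t\leq G(t)\mu(t)\leq 2t$. In particular there is a constant $A$ with $\mu(At)\geq 2\mu(t)$ for all $t\geq 1$. Since $F$ is nonincreasing,
\[
  \frac{\mu(At)-\mu(t)}{At}\leq F(t)\leq\frac{\mu(t)}{t},
\]
and therefore
\begin{equation}\label{FG}
  F(t)\asymp\frac{\mu(t)}{t}\asymp\frac{1}{G(t)},\qquad t\geq 1.
\end{equation}

For the upper bounds we apply Proposition \ref{criterion} with $K(t)=t^\delta$, where again $\delta=1/\log L$. In case (a) let $s\geq 2m$ and $\lambda=L^\gamma$. In case (b) let $s\geq L^2$ and $\lambda=2$. We claim that
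\begin{equation}\label{regular}
  F(T_{j+1})\leq\frac{\mu(T_{j+1})}{T_{j+1}}\leq C\lambda^{j+1}F(t)\quad\text{whenever } j\geq 0,\ T_j\geq s.
\end{equation}
In case (a) this follows from \eqref{FG}, as $\mu(x)/x\leq Cx^{-\gamma}$ for all $x>0$. In case (b) it follows from \eqref{FG} because $T_{j+1}\geq L$, so that $\log t\leq(j+2)\log T_{j+1}$.

For $r>T_{j+1}/2$ we have $K(t)/K(r)\leq 2e^{j+1}$, so \eqref{regular} gives \eqref{H1} with $q=C\lambda$. For $r$ as in \eqref{H0}, considering $r\geq t/2$ and $r<t/2$ separately and using \eqref{short}, we get
\[
  \frac{K(t)}{K(r)}-1\leq 4e\,\frac{t-r}{t}\leq 4e\,\frac{\tau\wedge T_1}{T_1}.
\]
So \eqref{regular} with $j=0$ gives \eqref{H0}, again with $q=C\lambda$. Thus the probability in \eqref{conclusion} is at most
\begin{equation}\label{withs2}
  (2s/n)^{\delta/p},\qquad p=70q.
\end{equation}
Whenever $2s\leq L^3$ we have $(2s)^{\delta/p}\leq e^{3/70}\leq 2$. Taking the smallest allowed $s$ proves \eqref{dless} and \eqref{dtwo}, and with them the ``only if'' part of (b).

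For the lower bounds we use the strategy of \cite{Al13}, with the time intervals adjusted to the chain. Given $Q\geq 2$, let $n_0=n$ and $n_{k+1}=\lfloor n_k/Q\rfloor$, and let $u$ be the first index with $n_u<m$. We may assume $n\geq m$. Say the walker is at \emph{stage} $k$ when it arrives at $o$ with time left in $(n_{k+1},n_k]$. It starts at stage 0, and from stage $u$ it can stand still until time $n$.

From stage $k<u$, the walker stalls until time $n_{k+1}$ is left, and then runs until it is at $o$. The stall takes $i$ steps, where $1\leq i\leq 2n_k/m$. Counting steps from the beginning of the stall, stage $k+1$ is reached provided the chain visits $o$ during
\[
  [i,i+\Delta),\qquad \Delta=n_{k+1}-n_{k+2}.
\]

In case (a) take $Q=2$, so that $\Delta\geq n_k/6$ and $u\leq\log_2n$. Decomposing according to the last visit to $o$ before step $i$, we see that the probability of no such visit is at most $G(i)F(\Delta)\leq Cm^{-\gamma}$. For $m\geq C$ this gives
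\[
  \hP(W_n=o)\geq(1-Cm^{-\gamma})^{\log_2n}\geq n^{-C/m^\gamma}.
\]

In case (b) take $Q=\sqrt m$ with $m$ large, so that $\Delta\geq i\sqrt m/4$ and $u\leq 2\log n/\log m$. The expected number of visits to $o$ during $[i,i+\Delta)$ is at least $c\log m$. Given that there is a visit, the expected number is at most $G(n)\leq C\log n$. So if $m\geq n^\ep$, each of the at most $2/\ep$ stages succeeds with conditional probability at least $c\ep$. This completes the proof of Theorem \ref{spectral}.

\begin{remark}\label{star}
The factor $\log m$ in \eqref{dless} cannot be removed. Fix $0<\gamma<1$, and consider the reversible chain on $\{o,1,2,\dots\}$ which jumps from $o$ to $k$ with probability proportional to $2^{-\gamma k}$. From $k$, each step leads to $o$ with probability $2^{-k}$, and back to $k$ otherwise. Then $F(t)\asymp t^{-\gamma}$, so $G(t)\asymp t^\gamma$. Since $P(Y_{2t}=o)$ is nonincreasing, it is comparable to $t^{\gamma-1}$.

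From $o$ with time $t\geq m$ left, the walker plays the following round. It runs until it enters a state $k$ with $2^k\geq t/m$, which takes at most $Ct/m$ steps on average. If $k$ is the smallest such state, it stalls until it leaves $k$ or time $\lfloor t/\sqrt m\rfloor$ is left. In all cases it then runs until it is at $o$.

For large $m$, a round overruns the deadline with probability at most $Cm^{-\gamma}$, the main contribution coming from states with $2^k$ of order $t$ or more. With probability at least $c$, the round divides the time left by at least $\sqrt m$. So the expected number of rounds is at most $C\log n/\log m$, and
\[
  1-\hP(W_n=o)\leq\frac{C\log n}{m^\gamma\log m}.
\]
For this chain the threshold is therefore exactly of order $(\log n/\log\log n)^{1/\gamma}$.
\end{remark}

\section{Proof of Theorem \ref{lazy}}
We construct the lazy model as follows. Each time in $\{1,\dots,n\}$ is declared \emph{forced}, independently with probability $1/m$. The walker steps at every forced time. At the other times it steps with whatever conditional probability produces the selected overall probability, using independent uniform variables. After time $n$ it always steps. We condition on the forced times and on the uniform variables, all of which are independent of $\{Y_i\}$. The time $\zeta_i$ of the $i$th step is then a function of $Y_0,\dots,Y_{i-1}$.

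Let $\Phi(t)$ be the number of forced times in $(n-t,n]$, with $\Phi(t)=0$ for $t\leq 0$. Define
\[
  D=\max_{0\leq t\leq n}\big(t-2m\Phi(t)\big),\qquad \tilde R_i=D+2m\Phi(n-\zeta_i),
\]
the maximum being over integers. Then $\tilde R_i\geq n-\zeta_i$. Each interval $(\zeta_{i-1},\zeta_i]$ contains at most one forced time, so $\tilde R_{i-1}-\tilde R_i\leq 2m$. Now set
\[
  R_0=n,\qquad R_i=\min(R_{i-1}-1,\tilde R_i).
\]
By induction $n-\zeta_i\leq R_i\leq\tilde R_i$, and hence $1\leq R_{i-1}-R_i\leq 2m$. Thus $\{R_i\}$ is a countdown from $n$, with $2m$ in place of $m$ and accordingly with $L=32m$. If $W_n=o$ and $i$ is the last index with $\zeta_i\leq n$, then $Y_i=o$ and $0\leq R_i\leq\tilde R_i=D$.

The conditional probability that $W_n=o$ is therefore bounded by \eqref{withs} or \eqref{withs2}, with $s=D+4m$, or with $s=D+L^2$ in the case $d=2$. These bounds are increasing and concave in $s$, so when we remove the conditioning we may replace $s$ by its mean. The process $\exp(t/(2m)-\Phi(t))$, $0\leq t\leq n$, is a supermartingale, since
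\[
  e^{1/(2m)}\left(1-\frac{1-e^{-1}}{m}\right)\leq 1.
\]
Hence $P(D\geq x)\leq e^{-x/(2m)}$, and $ED\leq 2m$. It follows that $2Es\leq L$ for the first choice of $s$, and $2Es\leq L^3$ for the second. These are the conditions used after \eqref{withs} and \eqref{withs2}, so all four bounds hold with $2m$ in place of $m$. This proves Theorem \ref{lazy}.

\begin{thebibliography}{99}

\bibitem{Al13} K. S. Alexander, Controlled random walk with a target site, \emph{Electron. Commun. Probab.} \textbf{18} (2013); arXiv:1303.3655.

\bibitem{AZ16} S. N. Armstrong and O. Zeitouni, Local asymptotics for controlled martingales, \emph{Ann. Appl. Probab.} \textbf{26} (2016), 1467--1494.

\bibitem{BH09} M. T. Barlow and B. M. Hambly, Parabolic Harnack inequality and local limit theorem for percolation clusters, \emph{Electron. J. Probab.} \textbf{14} (2009), 1--26.

\bibitem{dlR02} T. de la Rue, Vitesse de dispersion pour une classe de martingales, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{38} (2002), 465--474.

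\bibitem{DHZ19} A. Dembo, R. Huang and T. Zheng, Random walks among time increasing conductances: heat kernel estimates, \emph{Probab. Theory Related Fields} \textbf{175} (2019); arXiv:1705.07534.

\bibitem{GN13} O. Gurel-Gurevich and A. Nachmias, Nonconcentration of return times, \emph{Ann. Probab.} \textbf{41} (2013), 848--870.

\bibitem{GPZ14} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, Localization for controlled random walks and martingales, \emph{Electron. Commun. Probab.} \textbf{19} (2014); arXiv:1309.4512.

\bibitem{HK16} R. Huang and T. Kumagai, Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances, \emph{Electron. Commun. Probab.} \textbf{21} (2016); arXiv:1506.02193.

\bibitem{Jo96} O. D. Jones, Transition probabilities for the simple random walk on the Sierpinski graph, \emph{Stochastic Process. Appl.} \textbf{61} (1996), 45--69.

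\bibitem{LP16} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{Mc85} J. M. McNamara, A regularity condition on the transition probability measure of a diffusion process, \emph{Stochastics} \textbf{15} (1985), 161--182.

\end{thebibliography}

\end{document}
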